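# A Short Proof of the PALO Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Greiner and Jurišica's PALO algorithm uses sample queries to hill-climb through a space of performance elements. Their main theorem says that each step takes polynomially many samples and that, with high probability, the algorithm stops at an ε-local optimum no worse than its starting point. This paper gives a short, complete proof with the original thresholds, for independent, identically distributed queries, finitely many transformations and bounded cost differences. One elementary estimate yields a single event on which all of PALO's decisions are correct. Termination needs a hypothesis that the original statement leaves implicit, as an example shows. It holds with probability 1 for nonnegative costs whenever the range parameters lie between two positive constants, which covers finite spaces with positive range parameters.

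## 1 Introduction

A learner that modifies a problem solver needs evidence that each modification helps. PALO [GJ92a] gathers this evidence as it runs. After every query it compares the current solver with each of its neighbors, and then moves, stops, or takes another query. Theorem 1 of [GJ92a] asserts that this process is reliable.

That paper sketches an argument from Chernoff bounds and leaves the proof to a technical report [GJ92b]. Completing the sketch takes some care. PALO discards its samples whenever it moves, so the sample set behind a given test is itself selected by the data. One therefore cannot just apply a fixed-sample bound to each test and add up the results. The later treatment in [Gre96] analyzes a redesigned algorithm, with a confidence budget and a sample cap for each stage.

This paper treats the original algorithm directly. It numbers the *comparisons* between an element and a neighbor, and controls all the tests within one comparison at once. The $r$-th comparison ever goes wrong with probability $O(\delta r^{-3/2})$, and these probabilities sum to less than $\delta$. No classification of mistakes is needed, and the one concentration estimate is proved here in a few lines.

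Section 2 fixes the setting. Section 3 states the theorem, recalls the code and gives the whole proof. Section 4, on which the proof does not depend, applies the theorem to search strategies and gives two cautionary examples. The conclusion discusses related work.

## 2 Framework

Queries are drawn independently from a fixed distribution. A performance element PE pays a cost $c(\mathrm{PE},q)\ge 0$ on query $q$, and has finite *expected cost* $\mathrm C[\mathrm{PE}]=E[c(\mathrm{PE},q)]$. Its *neighbors* are the elements $\tau(\mathrm{PE})$, where $\tau$ ranges over a set $\mathcal T$ of $K$ transformations, $1\le K<\infty$.

The *gain* of a neighbor $\mathrm{PE}'$ on query $q$ is $c(\mathrm{PE},q)-c(\mathrm{PE}',q)$. As $q$ varies, the gain stays in an interval of known length $\Lambda=\Lambda[\mathrm{PE}',\mathrm{PE}]>0$, the *range parameter*.¹ Fix $\epsilon>0$ and $0<\delta<1$, and put

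$$L(i)=\ln\frac{i^2\pi^2}{3\delta}.$$

This function is increasing, and exceeds 1 for $i\ge1$.

The proof uses two textbook inequalities.

* **Hoeffding's lemma** [Hoe63, (4.16)]. If $X$ has mean 0 and lies in an interval of length 1, then $E[e^{hX}]\le e^{h^2/8}$ for all real $h$.
* **Ville's inequality** [Vil39]. If $(M_n)$ is a nonnegative supermartingale with $M_0=1$, then $\Pr[\exists n: M_n\ge x]\le 1/x$ for all $x>0$.

¹ If $\Lambda=0$ were allowed, a neighbor with identical costs would pass test (1) below as $0\ge0$, and PALO could cycle forever. A *nonzero* constant gain with $\Lambda=0$ is harmless. Its estimate is exact, so in the proof of part (b) that comparison can be counted as never failing.

## 3 The PALO Algorithm

PALO visits elements $\mathrm{PE}_0,\mathrm{PE}_1,\dots$. Call the time it spends at $\mathrm{PE}_j$ *stage $j$*.

**Theorem 1** (after [GJ92a]) *In the setting of Section 2, PALO$(\mathrm{PE}_0,\epsilon,\delta)$ has the following properties.*

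**(a)** *Suppose the range parameters in stages $0,\dots,j$ are at most $\Lambda_*$, and let $B=\max\{1,\,2\Lambda_*^2/\epsilon^2\}$. Then stage $j$ uses at most*

$$N_j=\big\lceil\, 2B\cdot L\big(4BK(j+1)\big)\big\rceil$$

*samples. This is polynomial in $\Lambda_*$, $1/\epsilon$, $\ln(1/\delta)$, $\ln K$ and $\ln(j+1)$.*

**(b)** *With probability at least $1-\delta$, every climb strictly lowers the expected cost, and any returned element $\mathrm{PE}_m$ satisfies both*

1. $\mathrm C[\mathrm{PE}_m]\le \mathrm C[\mathrm{PE}_0]$, *and*
2. $\mathrm C[\mathrm{PE}_m]\le \mathrm C[\tau(\mathrm{PE}_m)]+\epsilon$ *for all* $\tau\in\mathcal T$.

**(c)** *PALO terminates with probability 1 if only finitely many elements are reachable from $\mathrm{PE}_0$ or, more generally, if the range parameters of all reachable elements lie in some $[\lambda,\Lambda_*]\subset(0,\infty)$.*

Subsection 4.2 shows that termination is false without some such hypothesis. Figure 1 gives the code.²

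> Set $i\leftarrow0$. For $j=0,1,\dots$, run stage $j$:
>
> Let Neigh be the set of neighbors of $\mathrm{PE}_j$, and let $\Lambda_{max}$ be their largest range parameter. Set $n\leftarrow0$ and repeat:
>
> * Draw a query. Set $n\leftarrow n+1$ and $i\leftarrow i+|\mathrm{Neigh}|$. For each neighbor, let $D$ be its total gain over this stage's $n$ queries, and let $\theta=\Lambda\sqrt{nL(i)/2}$.
> * If some neighbor has
> $$D\ge\theta,\tag{1}$$
> take such a neighbor as $\mathrm{PE}_{j+1}$ and end the stage.
> * Otherwise, halt and return $\mathrm{PE}_j$ if
> $$n\ge \frac{2\Lambda_{max}^2}{\epsilon^2}L(i)\quad\text{and every neighbor has}\quad D\le \frac{\epsilon n}{2}.\tag{2}$$

Figure 1: PALO, in the notation of this paper

The first condition in (2), the *size condition*, says exactly that

$$\theta\le \epsilon n/2\quad\text{for every neighbor.}\tag{3}$$

² The figure in [GJ92a] transposes the two elements in its cost difference. The sign used here is the one intended by that paper's text: PALO moves toward lower cost.

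The proof rests on one estimate.

**Lemma 2** *Let $X_1,X_2,\dots$ be independent and identically distributed, with mean $\mu$ and values in an interval of length $\Lambda>0$. Let $D_n=X_1+\dots+X_n$ and $x>0$. With probability at least $1-1/x$,*

$$\frac{2(D_n-n\mu)^2}{n\Lambda^2}<\ln\big(x\sqrt{en}\big)\quad\text{for all } n\ge1.\tag{4}$$

**Proof.** Normalize so that $\mu=0$ and $\Lambda=1$, and let $z$ be the midpoint of the interval. Put $Y_n=D_n/n$ and $Y_0=0$. Condition on $X_1,\dots,X_{n-1}$, and write $y=Y_{n-1}$ and $s=(n-1)y$. Since $(X_n-z)^2\le\frac14$,

$$2nY_n^2=\frac2n(s+X_n)^2\le\frac2n\Big(s^2-z^2+\frac14+2(s+z)X_n\Big).$$

The right side is affine in $X_n$. Apply Hoeffding's lemma with $h=4(s+z)/n$, and then the Cauchy–Schwarz bound $(s+z)^2/n\le(n-1)y^2+z^2$:

$$\ln E\big[e^{2nY_n^2}\mid X_1,\dots,X_{n-1}\big]\le\frac2n\Big(s^2-z^2+\frac14+\frac{(s+z)^2}{n}\Big)\le 2(n-1)y^2+\frac1{2n}.$$

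Hence $M_n=\exp\big(2nY_n^2-\sum_{k=1}^n\frac1{2k}\big)$ is a supermartingale with $M_0=1$. Since $\sum_{k=1}^n\frac1{2k}\le\ln\sqrt{en}$, Ville's inequality gives (4). □

**Proof of Theorem 1.**

**(a)** By (3), a stage ends as soon as the size condition holds, for if no neighbor passes (1), then (2) holds. So a stage ends once $n\ge B\,L(i)$.

Suppose inductively that each earlier stage used at most $N=N_j$ samples. If stage $j$ reaches its $N$-th sample, then $i\le K(j+1)N$. Using $\ln u\le u$,

$$B\,L(i)\le B\,L\big(4BK(j+1)\big)+2B\ln\frac{N}{4B}\le\frac N2+\frac N2=N,$$

so the stage ends there.

**(b)** Each stage opens one *comparison* for each neighbor. Number the comparisons $r=1,2,\dots$ through the whole run, in order of opening. Given the history up to the opening of comparison $r$, its gains on all subsequent queries are independent and identically distributed, with mean $\mu=\mathrm C[\mathrm{PE}_j]-\mathrm C[\mathrm{PE}']$. Lemma 2 therefore applies to it. (Regard the query stream as infinite, whether or not PALO reads all of it.)

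When comparison $r$ is tested for the $n$-th time, it has added $n$ to the counter $i$, and every lower-numbered comparison has added at least 1. Thus

$$i\ge (r-1)+n.\tag{5}$$

The arithmetic–geometric mean inequality for $\frac b3,\frac b3,\frac b3,n$ gives $(b+n)^4\ge\frac{256}{27}b^3n\ge9b^3n$. So (5) implies

$$i^2\ge w_r\sqrt n,\qquad\text{where } w_1=1 \text{ and } w_r=3(r-1)^{3/2}\text{ for } r\ge2.$$

Say that comparison $r$ *fails* if it is opened and $|D-n\mu|\ge\theta$ at one of its tests. Apply Lemma 2 with $x=\pi^2w_r/(3\sqrt e\,\delta)$. At every test the right side of (4) is then at most $L(i)$, so (4) rules out failure. Hence

$$\Pr[\text{some comparison fails}]\le\frac{3\sqrt e\,\delta}{\pi^2}\sum_{r\ge1}\frac1{w_r}=\frac{3\sqrt e}{\pi^2}\Big(1+\frac{\zeta(3/2)}3\Big)\delta<0.51\cdot1.9\,\delta<\delta,$$

where $\zeta(3/2)=\sum_{b\ge1} b^{-3/2}<2.7$.

Suppose no comparison fails. At a climb, (1) gives $n\mu>D-\theta\ge0$. So the expected cost strictly falls, which proves claim 1. At a halt, (2) and (3) give $n\mu<D+\theta\le\epsilon n$ for every neighbor, which proves claim 2.

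On this event no element is visited twice, so in a finite space PALO also terminates. *For finite spaces, this completes the proof of everything asserted in [GJ92a, Theorem 1].* The last part covers infinite spaces and raises the probability of termination to 1.

**(c)** Apply Lemma 2 to comparison $r$ with $x=r^{5/4}$. By the Borel–Cantelli lemma, almost surely only finitely many comparisons violate (4). For the others, (5) gives $r,n\le i$, so the right side of (4) is at most $\frac12+\frac74\ln i\le\frac78L(i)$. Their tests therefore satisfy $|D-n\mu|<\sqrt{7/8}\;\theta$.

Because a stage ends once $n\ge B\,L(i)$, every test has $n\le B\,L(i)+1\le(B+1)L(i)$. So all but finitely many climbs lower the expected cost by

$$\mu>\Big(1-\sqrt{7/8}\Big)\frac\theta n\ge\Big(1-\sqrt{7/8}\Big)\frac{\lambda}{\sqrt{2(B+1)}},$$

a positive constant. Expected costs are finite and nonnegative, so there are finitely many climbs. By (a), every stage ends. □

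## 4 Instantiation and Limits

This section applies the theorem to the setting that motivated it, and then examines the termination hypothesis and the need for an estimate like Lemma 2.

### 4.1 Re-Ordering Strategies

In Section 4 of [GJ92a], an element is an ordering of the arcs of a finite graph. With $a$ arcs there are at most $a!$ elements and $a^2$ transformations, so all of Theorem 1 applies once the range parameters are taken positive. On the event in (b) we have $j+1\le a!$, and each stage then uses $O\big(B\,(a\ln a+\ln(2B/\delta))\big)$ samples.

That paper's variant PALO′ replaces $D$ by a lower bound in (1) and an upper bound in (2). Provided these bounds are valid, each climb or halt of PALO′ satisfies (1) or (2) for the true $D$. Part (b) therefore holds for PALO′, with the same proof.

### 4.2 Termination Needs a Hypothesis

Take elements $\mathrm{PE}_0,\mathrm{PE}_1,\dots$, the single transformation $\mathrm{PE}_k\mapsto\mathrm{PE}_{k+1}$, and two equally likely queries, with

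$$c(\mathrm{PE}_k,q)=2^{-k},\qquad c(\mathrm{PE}_k,q')=2^{-k}+\eta4^{-k}.$$

At stage $k$ the gain is always at least $2^{-k-1}$, and its exact range is $\Lambda=\frac34\eta4^{-k}$. Choose $\eta>0$ so small that $\eta2^{-k}\sqrt{L(k+1)/2}\le\frac12$ for all $k$. By induction, the first test of stage $k$ has $i=k+1$ and passes (1). So PALO climbs forever, on every query stream.

### 4.3 Restarted Samples

The form of $L$ invites a shortcut: bound the error of the $i$-th test by the Chernoff value $6\delta/(\pi^2i^2)$, and sum over $i$. However, the samples in use at a given value of $i$ are those drawn since the last climb, and fixed-sample bounds need not hold for a sample selected in this way.

For example, let $D_n$ be the sum of the $n$ fair $\pm1$ steps since the last restart, and restart whenever $D_n<\sqrt n$. Let $\nu$ be the time of the first restart. Either $\nu=1$ and $D_\nu^2=1$, or $\nu>1$ and $0\le D_\nu<\sqrt\nu$. If $E[\nu]$ were finite, this would give $E[D_\nu^2]<E[\nu]$, whereas Wald's second identity gives equality. (This argument is classical; see [BF64, CRT65].)

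So $E[\nu]=\infty$, and by the law of large numbers the fraction of steps that cause a restart tends to 0. Hence there are fixed times at which the current sample has $D_n\ge\sqrt n$ with probability above $0.99$. The Chernoff bound for a fixed sample is $e^{-1/2}<0.61$.

This example is not a run of PALO; it shows only that the shortcut is not a valid inference. Conditioning on the start of a stage is valid. But summing Chernoff bounds over all $n$, using (5), then charges comparison $r$ an amount of order $\delta/r$, which is not summable. Lemma 2 reduces the charge to order $\delta/r^{3/2}$.

## 5 Conclusion

**Comparison with other relevant research:** The algorithm and the theorem are due to Greiner and Jurišica [GJ92a], as is the plan of deducing correct decisions from accurate estimates. I was unable to consult their report [GJ92b], and make no claim about its proof.

The closest complete proof I know is Greiner's [Gre96], whose approach is also used in [Per02, CDH18]. As I recall it, that proof divides the confidence among the stages and again among each stage's capped number of samples. It then bounds four kinds of mistake: a wrong climb or a wrong halt, before or at the cap. It concerns different thresholds, and obtains termination for finite spaces. The present proof has one kind of failure and one sum, and leaves the thresholds unchanged. Its one additional tool is Ville's inequality.

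Bounds of the type in Lemma 2 are well known. They go back to Robbins [Rob70], and are usually derived by integrating exponential supermartingales; see [HRMS21] and especially the flat mixture of [WR23, Section 5.4], which suggested the form of $M_n$. The derivation above avoids the integral. Related one-step uses of Hoeffding's lemma appear for square loss in [CKZV10, Lemma 7] and for self-normalized sums in [CQRZ26, proof of Theorem 4]. Indexing adaptively created estimates by their order of creation is also a known device, used for instance in [VCM13]. A difficulty like that of Subsection 4.3 was pointed out for adaptive windowing in [KFH21].

**Contributions:** This paper observes that the counting inequality (5) lets one time-uniform estimate justify PALO's original thresholds, constants included, and it proves that estimate by a single conditional expectation. The same estimate gives almost sure termination, even in infinite spaces, when costs are nonnegative and the range parameters lie between two positive constants. The positive lower bound cannot simply be dropped.
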